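# Records of the Stochastic Polyak Ratio: Exact Convergence without a Schedule and an Arcsine Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** The DecSPS stepsize of Orvieto, Lacoste-Julien and Loizou divides the running minimum of the stochastic Polyak ratios by a growing sequence $c_k$. On non-smooth losses this minimum can collapse to zero, which they prevent with a floor. We ask what the collapse does when left alone, and find that it produces a curvature-adapted schedule. For streaming least absolute deviation, quantile and support vector regression, the minimum behaves like an exponential variable divided by $k\operatorname{tr}H$, where $H$ is the population Hessian at the solution. Consequently DecSPS converges to the minimizer if and only if $\sum_k 1/(kc_k)=\infty$. The standard choice $c_k=\sqrt{k+1}$ almost surely stops at a wrong point, while every constant $c_k=c$ converges without interpolation. Let $\theta=\lambda_{\min}(H)/(c\operatorname{tr}H)$. For $\theta>1/2$, the last iterate has error $\mathcal O(1/k)$ in probability, and its fluctuations at record times are Gaussian mixtures with generalized arcsine precision. The expected error is always slower: it is $k^{-2\theta/(1+2\theta)+o(1)}$. A logarithmic correction gives expected error at most $k^{-1+o(1)}$, with no floor, iteration counter, projection or knowledge of problem constants.

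## 1 Introduction

Our object of study is the problem
$$\min_{x\in\mathbb R^d}\big[f(x)=\mathbb E_\xi f_\xi(x)\big],\tag{1}$$
where every $f_\xi$ is convex and $G$-Lipschitz and has a known lower bound. After subtracting that bound, $f_\xi\ge0$. We assume that $f$ is finite and has a minimizer $x^*$, with value $f^*$. Given i.i.d. samples $\xi_k$, as in one pass over a dataset, SGD iterates $x^{k+1}=x^k-\gamma_kg_k$, where $g_k=g_{\xi_k}(x^k)$ is a subgradient of the sampled loss.

The stochastic Polyak stepsize (SPS) [2] chooses $\gamma_k$ from the sampled loss value. Without interpolation it only reaches a neighborhood of $x^*$. Orvieto et al. [1] showed that scaling it down leaves a bias, and removed the bias with DecSPS. Their stepsize has two parts: a running minimum, which makes it monotone, and a schedule $c_k$, which sends it to zero.

For smooth losses the running minimum stays bounded away from zero, so the schedule supplies the asymptotic decay. For non-smooth losses the minimum can itself vanish. In [1, §5.3] this is treated as an obstacle and blocked by a floor. However, a vanishing stepsize is just what a noisy problem requires. *Does the running minimum, on its own, vanish at the right speed?*

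### 1.1 Background and Technical Preliminaries

**The stepsize.** We take $g_\xi(x)$ measurable, with $g_\xi(x)=0$ when $f_\xi(x)=0$. Define the Polyak ratio and its distribution function by
$$r_\xi(x)=\frac{f_\xi(x)}{\|g_\xi(x)\|^2}\in(0,\infty],\qquad F(x,t)=\mathbb P\big(r_\xi(x)\le t\big),$$
with $r_\xi(x)=\infty$ if $g_\xi(x)=0$. With $r_k=r_{\xi_k}(x^k)$, the stepsize of [1] is
$$m_0=c_0\gamma_b,\qquad m_{k+1}=\min\{m_k,r_k\},\qquad \gamma_k=\frac{m_{k+1}}{c_k}.\tag{DecSPS}$$
Here $(c_k)$ is positive and non-decreasing. All our theorems hold for every $x^0\in\mathbb R^d$ and every $\gamma_b>0$.

**Records.** Iteration $k$ is a *record* if $r_k<m_k$. For constant $c_k$, the stepsize changes only at records.

### 1.2 Main Contributions

The question above has two parts.

**Question (1):** How fast does the running minimum vanish, and can it freeze the iterates?

**Question (2):** If it replaces the schedule, how good is the resulting method?

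Our answers are as follows (see also Table 1).

- In §3 we show that small Polyak ratios are controlled by the curvature of the *mean* loss. If $f$ is smooth and a mild condition on small subgradients holds, a constant $c_k$ gives $\sum_k\gamma_k=\infty$. For piecewise linear regression losses, the density of the ratio at zero is exactly the Laplacian of $f$.
- In §4 we characterize the schedules for which DecSPS converges on such problems.
- In §5 we take $c_k$ constant and determine the typical rate, an explicit limit law, and the exact exponent of the expected error.
- In §5.4 we introduce RecSPS, whose last iterate has expected error at most $k^{-1+o(1)}$. We know of no earlier guarantee faster than $k^{-1/2}$ on these problems for a Polyak stepsize that uses only lower bounds.

| Stepsize | Citation | Extra assumptions or input | Error |
|---|---|---|---|
| SPS$_{\max}$, SPS$_{\rm safe}$ | [8, 9] | none | neighborhood |
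| SPS with optimal losses | [7] | values $f_\xi(x^*)$ | $\mathcal O(k^{-1/2})$ |
| DecSPS-NS | [1] | floor, schedule, bounded iterates | $\mathcal O(k^{-1/2})$ |
| DecSPS, $c_k=\sqrt{k+1}$ | Thm. 3 | Assumption 1 | wrong limit a.s. |
| DecSPS, $c_k=c$ | Thm. 4 | Assumption 1, $\theta>1/2$ | $\mathcal O(1/k)$ in probability |
| DecSPS, $c_k=c$ | Thm. 6 | Assumption 1 | exactly $k^{-2\theta/(1+2\theta)+o(1)}$ in mean |
| RecSPS | Thm. 7 | Assumption 1 | at most $k^{-1+o(1)}$ in mean |

*Table 1: Polyak stepsizes on convex Lipschitz losses without interpolation. The first three rows concern averaged iterates and a wider class of problems. The others concern the last iterate.*

## 2 Background on DecSPS in the non-smooth setting

If all losses are $L_{\max}$-smooth, then $r_k\ge1/(2L_{\max})$. To recover such a bound without smoothness, the variant DecSPS-NS replaces $r_k$ by $\max\{r_k,c_0\gamma_\ell\}$, for a floor $0<\gamma_\ell\le\gamma_b$.

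**Theorem 1** (from [1, §5.3 and Appendix F]). *For finite sums, if $\|x^k-x^*\|\le D$ for all $k$, the average $\bar x^K$ of the first $K$ iterates of DecSPS-NS with $c_k=\sqrt{k+1}$ satisfies $\mathbb E f(\bar x^K)-f^*\le(D^2/\gamma_\ell+2\gamma_bG^2)/\sqrt K$.*

The bound becomes vacuous as $\gamma_\ell\to0$. We work at $\gamma_\ell=0$.

**Related work on Polyak stepsizes.** Other decreasing Polyak rules, some with momentum, appear in [3, 4, 5]. Boundedness of the DecSPS iterates on smooth losses is studied in [6]. For non-smooth losses, [7] needs the losses at the solution, and [8, 9] reach a neighborhood. Recently [10] obtained the minimax last-iterate rates in fixed dimension for SPS$_{\max}$ with a tuned cap. To our knowledge, the law of the running minimum has not been studied.

**Related work in probability.** Sums of successive minima of i.i.d. variables grow logarithmically, by Grenander [11] and Deheuvels [12]. We reduce our adaptively sampled ratios to that setting. Kesten [13] generated a schedule from sign changes, and Venter [14] calibrated one by estimating the slope. Heavy tails of constant-stepsize SGD, caused by random curvature, are analyzed in [15]. Ours arise with bounded subgradients and vanishing stepsizes. We identify the limit law by beta–gamma algebra, in the manner of Chamayou and Letac [16].

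## 3 Small Polyak ratios measure curvature

A loss with a small ratio has a slope that would soon take it below zero, so it must bend nearby. Smoothness of the mean limits how often this can happen.

**Lemma 1.** *If $f$ is $L$-smooth, then for all $x$ and all $s,t>0$,*
$$\mathbb P\big(r_\xi(x)\le t,\ s/2<\|g_\xi(x)\|\le s\big)\le 13\,Ld\,t .$$

**Theorem 2.** *Let $f$ be $L$-smooth. Suppose that for some $C,\omega>0$ we have $\mathbb P(0<\|g_\xi(x)\|\le s)\le Cs^\omega$ for all $x$ and $s$. Then DecSPS with $c_k=c$ satisfies, almost surely,*
$$\sum_k\gamma_k=\infty,\qquad \liminf_k f(x^k)-f^*\le\frac{G^2}{2}\lim_k\gamma_k .$$

Under these hypotheses, a collapse of the stepsize therefore forces $\liminf_k f(x^k)=f^*$.

**Remark 1** (Smoothness of the mean matters). Sample $|x_1|$ and $|x_2|$ with equal probability, with $c=2$, $m_0=1$ and $x^0=(1,4)$. While $x_2\ge1$, the stepsize starts at $1/2$ and equals $2^{-j}$ after $j\ge1$ samples of the first loss. The corresponding steps in $x_2$ have expected sum $3/2$. By Markov's inequality, $x_2$ stays above $1$ forever with probability at least $1/2$.

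Our sharp results concern losses with kinks at their minimum value.

**Assumption 1.**

(a) $f$ is $C^2$ and $H=\nabla^2f(x^*)\succ0$.

(b) The covariance $\Sigma(x)$ of $g_\xi(x)$ is continuous at $x^*$, and $\Sigma=\Sigma(x^*)\succ0$.

(c) There is $\bar\kappa$ with $F(x,t)\le\bar\kappa t$ for all $x,t$. As $t\downarrow0$, $F(x,t)/t$ converges uniformly on compact sets to a continuous function $\kappa(x)>0$.

We write $\kappa=\kappa(x^*)$ and $\lambda=\lambda_{\min}(H)$.

**Proposition 1.** *Let $\xi=(a,y)$, with $a$ bounded, $\mathbb E\,aa^\top\succ0$ and $\mathbb E|y|<\infty$. Suppose that the conditional densities $\pi(\cdot\mid a)$ of $y$ are positive, continuous and uniformly bounded. For $q_\pm>0$ and $\epsilon\ge0$, let*
$$f_\xi(x)=q_+(y-a^\top x-\epsilon)_++q_-(a^\top x-y-\epsilon)_+ .$$
*Then Assumption 1 holds, with $\kappa(x)=\operatorname{tr}\nabla^2f(x)$.*

This covers least absolute deviation, quantile and support vector regression. The linear model may be misspecified.

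## 4 Which schedules converge?

**Theorem 3.** *Let Assumption 1 hold.*

*(i) If $\sum_{k\ge1}1/(kc_k)=\infty$, then $x^k\to x^*$ almost surely. Moreover $\kappa km_k$ converges in law to $\mathrm{Exp}(1)$, and almost surely*
$$m_k=k^{-1+o(1)},\qquad\sum_{j\le k}m_j\sim\frac{\log k}{\kappa}.$$

*(ii) If $\sum_{k\ge1}1/(kc_k)<\infty$, then almost surely $x^k$ converges to a point different from $x^*$.*

**Remark 2** (Floor and schedule). Part (ii) shows that the floor in [1] cannot be dropped if the square-root schedule is kept. Even $c_k=\log^2(k+2)$ fails. Part (i) shows that floor and schedule can be dropped together. In the setting of Prop. 1, the running minimum then finds the scale $1/(k\operatorname{tr}H)$, although each sampled loss has zero Hessian almost everywhere.

## 5 DecSPS without a schedule

Throughout this section Assumption 1 holds. In §5.1–5.3 we take $c_k=c$ and set
$$\theta=\frac{\lambda}{c\kappa}.$$

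### 5.1 The typical rate

**Theorem 4.**

*(i) Almost surely, $f(x^k)-f^*\le k^{-\min\{1,2\theta\}+o(1)}$.*

*(ii) If $\theta>1/2$, then $k\,(f(x^k)-f^*)$ is bounded in probability.*

*(iii) If $\theta<1/2$ and $\beta>2\theta$, then with positive probability $f(x^k)-f^*\ge k^{-\beta}$ for all large $k$.*

**Remark 3** (Comparison with vanilla SGD). The stepsize $\gamma_0/k$ needs $\gamma_0>1/(2\lambda)$ to attain the rate $1/k$, and $\lambda$ depends on the unknown noise density. In the setting of Prop. 1, our condition is $c<2\lambda/\operatorname{tr}H$, which is unchanged when $H$ is rescaled. In one dimension it is $c<2$, whatever the distribution.

### 5.2 An arcsine law

Let $T_1<T_2<\cdots$ be the records. We normalize the error at a record by the stepsize that is about to be abandoned.

**Theorem 5.** *Let $\theta>1/2$. Let $v$ be a unit eigenvector of $H$ with eigenvalue $\lambda_v$, and put $\nu=c\kappa/(2\lambda_v)\in(0,1)$. As $j\to\infty$,*
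$$\frac{\langle v,x^{T_j}-x^*\rangle}{\sqrt{\gamma_{T_j-1}}}\ \Longrightarrow\ \sqrt{\frac{v^\top\Sigma v}{2\lambda_v}}\;\frac{\mathcal N}{\sqrt B},$$
*where $\mathcal N$ is standard normal and $B$ is independent with the generalized arcsine law $\mathrm{Beta}(1-\nu,\nu)$.*

Replacing $B$ by $1$ gives the familiar Gaussian limit of SGD with a small constant stepsize. The factor $B^{-1/2}$ produces a power tail of index $2-2\nu$, so the limit has infinite variance for every admissible $c$.

### 5.3 The expected rate

**Theorem 6.** *For every $c>0$,*
$$\mathbb E f(x^k)-f^*=k^{-\frac{2\theta}{1+2\theta}+o(1)} .$$

**Remark 4** (Where the exponent comes from). Heuristically, between two records the squared error in the slowest direction is multiplied by $e^{-2\theta A}$, with $A\sim\mathrm{Exp}(1)$. The time scale $1/m_k$ is then divided by an independent uniform variable $U$. The equation $\mathbb E[e^{-2\theta A}U^{-p}]=1$ has the solution $p=2\theta/(1+2\theta)$. The mean is governed by rare runs in which the stepsize falls too early.

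**Example** (The median). Take $f_\xi(x)=|x-y|$ and $c=1$. The algorithm moves toward each new observation by the smallest residual seen so far. For every density allowed in Prop. 1, its error is $\mathcal O(1/k)$ in probability and $k^{-2/3+o(1)}$ in expectation, and $B$ has the classical arcsine law.

### 5.4 Removing the dependency on $\theta$

The exponent in Thm. 6 improves as $c$ decreases. This suggests letting $c_k$ *decrease* slowly, which we do using the records alone:
$$m_0=\gamma_b,\qquad m_{k+1}=\min\{m_k,r_k\},\qquad\gamma_k=m_{k+1}\Big(1+\log\frac{m_0}{m_{k+1}}\Big).\tag{RecSPS}$$
This stepsize is non-increasing and at most $\gamma_b$.

**Theorem 7.** *For every $p<1$, SGD with RecSPS satisfies $\mathbb Ef(x^k)-f^*=\mathcal O(k^{-p})$.*

**Remark 5** (Scope). The exponent $1$ is the statistical limit, already for a Gaussian location model. Scheduled SGD with averaging classically attains it [17], and we claim no advantage in rate over that approach. What is new is that the Polyak ratios alone generate a sufficient schedule. The results are asymptotic, and their constants depend on the problem and the initialization.

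## 6 Conclusions and Future Work

On losses with kinks at their minimum and a smooth mean, the running minimum in DecSPS is a schedule in its own right. We determined when it converges, its typical and expected rates, and its fluctuations at records. Assumption 1(c) is suited to single samples from a continuous distribution, with tight lower bounds. Minibatches and repeated passes over finite data change the law of small ratios and remain to be analyzed. So does the fine behavior at $\theta=1/2$. We have not evaluated RecSPS numerically.

---

# Supplementary Material

Appendix A collects tools. Appendices B and C prove the results of §3 and §4. Appendix D proves the typical upper bounds and the limit law, Appendix E the upper bounds in expectation, and Appendix F the lower bounds.

## A Technical Preliminaries

Write $z_k=x^k-x^*$. Let $\mathbb E_k$ and $\mathbb P_k$ condition on everything before iteration $k$. The symbols $C$ and $\eta$ denote positive constants that may change from line to line. We use two standard results.

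**Robbins–Siegmund** [18]. If non-negative adapted sequences satisfy $\mathbb E_kY_{k+1}\le(1+a_k)Y_k+b_k-h_k$ and $\sum_k(a_k+b_k)<\infty$ a.s., then a.s. $Y_k$ has a finite limit and $\sum_kh_k<\infty$.

**Diffusion approximation** [19, §7.4]. Consider Markov chains $(y_i)$, indexed by $\alpha\to0$, with $y_0\to y$ and increments $\mathcal O(\sqrt\alpha)$. Suppose that the increment from a state $u$ has mean $-\alpha Hu+o(\alpha)$ and covariance $\alpha\Sigma+o(\alpha)$, locally uniformly in $u$. Then the process $y_{\lfloor t/\alpha\rfloor}$ converges in law to the solution of $dO_t=-HO_t\,dt+\Sigma^{1/2}d\mathcal B_t$, $O_0=y$, where $\mathcal B$ is Brownian motion.

### A.1 The basic inequality

As is usual for adaptive methods (see e.g. [20]), we compare $\gamma_k$ with a stepsize known before sampling, here $\alpha_k=m_k/c_k\ge\gamma_k$. Put
$$d_k=\mathbb E_k[m_k-m_{k+1}]=\int_0^{m_k}F(x^k,t)\,dt .$$
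Since $\mathbb E\sum_kd_k\le m_0$, we have $\sum_kd_k<\infty$ a.s. Expanding the square, and using convexity and $2\|z\|\le1+\|z\|^2$, gives
$$\mathbb E_k\|z_{k+1}\|^2\le\|z_k\|^2-2\alpha_k(f(x^k)-f^*)+G^2\alpha_k^2+\frac G{c_0}d_k(1+\|z_k\|^2).\tag{2}$$

### A.2 Coupling with uniform minima

Using extra randomness, draw $U_k$ uniformly from $[F(x^k,r_k-),F(x^k,r_k)]$, where $F(x,\infty)=1$. Given the past, $U_k$ is uniform on $(0,1)$. Hence the $U_k$ are i.i.d. Let $u_k=\min_{j<k}U_j$.

**Lemma 2.** *We have $ku_k\Rightarrow\mathrm{Exp}(1)$, and the following hold almost surely.*

*(a) $u_k=k^{-1+o(1)}$ and $\sum_{j\le k}u_j\sim\log k$.*

*(b) For non-increasing $w_k\ge0$, $\sum_kw_ku_k=\infty$ if and only if $\sum_kw_k/k=\infty$.*

*(c) If $m_k\to0$, then for large $k$ there are $i,j<k$, tending to infinity with $k$, such that*
$$F(x^i,m_k-)\le u_k\le F(x^j,m_k).$$

*Proof.* The limit in law follows from $\mathbb P(u_k>t)=(1-t)^k$.

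Part (a) is classical [11, 12], and we recall the argument. Borel–Cantelli applied to $\{u_k>k^{-1+\varepsilon}\}$ and $\{U_k<k^{-1-\varepsilon}\}$ gives the first claim. For the second, $\mathbb Eu_j=1/(j+1)$ and $\operatorname{Cov}(u_i,u_j)\le2/j^2$ for $i\le j$. The covariance bound follows from Cauchy–Schwarz if $i>j/2$. Otherwise it follows by bounding $u_j$ by $\min_{i\le l<j}U_l$, which is independent of $u_i$. The sum thus has variance $\mathcal O(\log k)$. Apply Chebyshev's inequality along $k=\lceil e^{n^2}\rceil$ and use monotonicity.

Part (b) follows from (a) by summation by parts.

For (c), choose $i,j$ with $U_i=u_k$ and $r_j=m_k$, and note that $r_i\ge m_k$. Both indices diverge because both minima tend to zero through positive values. ∎

### A.3 One step

Under Assumption 1, $x^*$ is unique and $f$ has compact sublevel sets. On every compact set there is $\kappa_->0$ with $F(x,t-)\ge\kappa_-t$ for $t\le m_0$. If $\sigma\ge n$ is a stopping time such that $x^k$ lies in that set for $n\le k<\sigma$, then
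$$\mathbb P_n(m_{n+i}>t,\ n+i<\sigma)\le e^{-\kappa_-ti}.\tag{3}$$

Consider one step from a state $(x,m)$ to $(x',m')$. Let $\alpha$ be the stepsize used if there is no record, and let $\tilde x=x-\alpha g$. We write $z,z',\tilde z$ for the corresponding errors. For any function $\Phi$,
$$\mathbb E\,\Phi(x',m')=\mathbb E\,\Phi(\tilde x,m)+\mathbb E\big[\Phi(x',r)-\Phi(\tilde x,m);\ r<m\big].\tag{4}$$
We call the last term the *record term*. In one-step estimates, $o(\cdot)$ refers to $m\to0$, uniformly over the stated region.

For $0<p<1$ and all $x,m$,
$$\mathbb E[(m/r)^p-1;\ r<m]=\int_0^mpm^pt^{-p-1}F(x,t)\,dt\le\frac{\bar\kappa mp}{1-p}.\tag{5}$$
If $\psi$ is continuous on $(0,1]$ and $|\psi(u)|\le Cu^{-p}$, then uniformly on compact sets
$$\mathbb E[\psi(r/m);\ r<m]=m\Big(\kappa(x)\int_0^1\psi(u)\,du+o(1)\Big).\tag{6}$$
Indeed, $F(x,mu)/m\to\kappa(x)u$, and the bound $F(x,t)\le\bar\kappa t$ controls the singularity at $u=0$.

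Finally, for $c_k=c$ and $m<1/(2\bar\kappa)$, the *conditioned chain* $(\hat x^i)$ is SGD with constant stepsize $\alpha=m/c$ in which each sample is drawn conditionally on $r_\xi(\hat x^i)\ge m$. This conditioning changes the first two moments of $g$ by $\mathcal O(m)$.

## B Proofs for §3

### B.1 Proof of Lemma 1

Write $g=g_\xi(x)$ and $D_\xi(h)=f_\xi(x+h)-f_\xi(x)-\langle g,h\rangle$. Convexity and $f_\xi\ge0$ give
$$D_\xi(h)\ge\big(-\langle g,h\rangle-f_\xi(x)\big)_+ .$$
Take $h$ Gaussian with mean zero and covariance $t^2s^2I$, independent of $\xi$. On the event in the lemma, $f_\xi(x)\le t\|g\|^2\le ts\|g\|$. Since $\mathbb E(\mathcal N-1)_+>1/13$, on that event
$$\mathbb E_hD_\xi(h)\ge ts\|g\|\,\mathbb E(\mathcal N-1)_+\ge ts^2/26 .$$
On the other hand, $\mathbb E_\xi g=\nabla f(x)$, so smoothness gives $\mathbb E_h\mathbb E_\xi D_\xi(h)\le Ldt^2s^2/2$. Markov's inequality concludes the proof. ∎

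### B.2 Proof of Theorem 2

Sum Lemma 1 over $s=G2^{-j}$, $0\le j<J$, to get $F(x,t)\le13LdJt+C2^{-\omega J}$. Taking $J=\lceil\omega^{-1}\log_2(1/t)\rceil$ yields $F(x,t)\le Ct\log(1/t)$ for $t\le1/2$.

If $m_k\not\to0$, then $\sum_k\gamma_k=\infty$ trivially. Otherwise Lemma 2(c) gives, for large $k$,
$$u_k\le Cm_k\log(1/m_k)\le\sqrt{m_k}.$$
By Lemma 2(a), eventually $\log(1/m_k)\le3\log k$, and so $m_k\ge u_k/(3C\log k)$. Since $\sum_k1/(k\log k)=\infty$, Lemma 2(b) gives $\sum_km_k=\infty$.

For the second claim, fix $n$ and $\varepsilon>0$. Let $\sigma$ be the first $k\ge n$ with $f(x^k)-f^*<G^2\alpha_k/2+\varepsilon$. For $n\le k<\sigma$, the two middle terms of (2) sum to at most $-2\varepsilon\alpha_k$. Robbins–Siegmund, applied to the stopped process, gives $\sum_{k<\sigma}\alpha_k<\infty$. Hence $\sigma<\infty$ a.s. Since $n$ and $\varepsilon$ are arbitrary and $\alpha_{k+1}=\gamma_k$, the claim follows. ∎

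### B.3 Proof of Proposition 1

The function $f$ is finite and coercive. Differentiating after conditioning on $a$ gives
$$\nabla^2f(x)=\mathbb E\big[aa^\top\big(q_+\pi(a^\top x+\epsilon\mid a)+q_-\pi(a^\top x-\epsilon\mid a)\big)\big],$$
which is continuous and positive definite.

The event $r_\xi(x)\le t$ says that $y-a^\top x$ lies in
$$\big(\epsilon,\ \epsilon+q_+\|a\|^2t\big]\ \cup\ \big[-\epsilon-q_-\|a\|^2t,\ -\epsilon\big).$$
Boundedness of $a$ and $\pi$ gives $F(x,t)\le\bar\kappa t$. Each $\pi(\cdot\mid a)$ is uniformly continuous on compact sets, so dominated convergence gives $F(x,t)/t\to\operatorname{tr}\nabla^2f(x)$ locally uniformly.

At any fixed $x$, the map $g_\xi$ is a.s. continuous, so $\Sigma(\cdot)$ is continuous. Given $a$, the vector $g_\xi(x^*)$ is a nonzero multiple of $a$ with positive probability. Since $\mathbb Eg_\xi(x^*)=0$, it follows that $\Sigma\succ0$. ∎

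## C Proof of Theorem 3

**Convergence.** On the compact set $\{f-f^*\le G^2\gamma_b\}$ we have $d_k\ge\kappa_-m_k^2/2$, so $G^2\alpha_k^2\le Cd_k$. Outside it, $G^2\alpha_k^2\le\alpha_k(f(x^k)-f^*)$. Thus (2) gives
$$\mathbb E_k\|z_{k+1}\|^2\le(1+Cd_k)\|z_k\|^2+Cd_k-\alpha_k(f(x^k)-f^*).$$
Almost surely, therefore, $\|z_k\|$ converges and $\sum_k\alpha_k(f(x^k)-f^*)<\infty$.

In particular the path is bounded, so $d_k\ge\kappa_-m_k^2/2$ for all $k$, with a path-dependent $\kappa_-$. Hence $m_k\to0$. By Lemma 2(c), $m_k/u_k$ is bounded above and away from zero. By Lemma 2(b), $\sum_k\alpha_k=\infty$ exactly when $\sum_k1/(kc_k)=\infty$.

In case (i) it follows that $\liminf_k f(x^k)=f^*$, so $z_k\to0$. Lemma 2(c) now gives $\kappa m_k/u_k\to1$, and the remaining claims follow from Lemma 2.

In case (ii) the path has finite length and converges. It remains to show that $\mathcal E=\{x^k\to x^*\}$ has probability zero. In the spirit of [21], we show that the future noise cannot cancel the present error.

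**The future noise is non-degenerate.** Fix a closed ball around $x^*$ on which $\operatorname{tr}\Sigma(x)\ge\frac12\operatorname{tr}\Sigma$, and let $L$ be the Lipschitz constant of $\nabla f$ there. Let $\sigma$ be the first $k\ge n$ with $x^k$ outside this ball. Define
$$S=\sum_{n\le k<\sigma}\alpha_k(g_k-\nabla f(x^k)),\qquad b=G\sum_{n\le k<\sigma}(\alpha_k-\gamma_k),\qquad v_n=m_n^2\sum_{0\le i\le1/m_n}c_{n+i}^{-2}.$$
Let $S^*$ be the supremum of the norms of the partial sums of $S$.

By (3), $(\mathbb E_n[m_{n+i}^4;\,n+i<\sigma])^{1/2}\le C\min\{m_n,1/i\}^2$. Minkowski's inequality and monotonicity of $c_k$ then give $\mathbb E_n(\sum_{n\le k<\sigma}\alpha_k^2)^2\le Cv_n^2$. The Burkholder–Davis–Gundy and Cauchy–Schwarz inequalities yield
$$\mathbb E_n(S^*)^4\le Cv_n^2,\qquad \mathbb E_nb\le C\,\mathbb E_n\sum_{n\le k<\sigma}m_k\alpha_k\le C\sqrt{m_nv_n}.\tag{7}$$

For small $m_n$, the next $\lfloor1/m_n\rfloor$ iterations contain no record with probability at least $e^{-2\bar\kappa}$. If also $\mathbb P_n(\sigma<\infty)\le e^{-2\bar\kappa}/2$, then $\mathbb E_n\|S\|^2\ge v_n/C$. In that case $\|S-z_n\|^2$ has conditional mean at least $v_n/C+\|z_n\|^2$, and conditional second moment at most $C(v_n+\|z_n\|^2)^2$. The Paley–Zygmund inequality gives a constant $\eta_0>0$ with
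$$\mathbb P_n\big(\|S-z_n\|\ge\eta_0\sqrt{v_n}\big)\ge\eta_0.\tag{8}$$

**Conclusion.** Fix $\varepsilon\le1/(2L)$ and put
$$\mathcal E_n=\mathcal E\cap\{\sigma=\infty\}\cap\Big\{\sum_{k\ge n}\alpha_k\le\varepsilon\Big\}.$$
These events increase to $\mathcal E$ up to a null set. By Lévy's zero–one law, $\mathbb P_n(\mathcal E_n)\to1$ a.s. on $\mathcal E$. So on $\mathcal E$, (8) holds for large $n$.

On $\mathcal E_n$ we have $z_j=\sum_{k\ge j}\gamma_kg_k$ for $j\ge n$. Therefore
$$\sup_{j\ge n}\|z_j\|\le2S^*+b+L\varepsilon\sup_{j\ge n}\|z_j\|,$$
and hence
$$\|S-z_n\|\le b+L\varepsilon\sup_{j\ge n}\|z_j\|\le2b+4L\varepsilon S^*.$$
By (7), (8) and Markov's inequality,
$$\eta_0\le1-\mathbb P_n(\mathcal E_n)+C(\sqrt{m_n}+\varepsilon)/\eta_0$$
for large $n$, a.s. on $\mathcal E$. The constants do not depend on $\varepsilon$. Taking $\varepsilon$ small and $n\to\infty$ shows that $\mathbb P(\mathcal E)=0$. ∎

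## D Typical behavior

Here $c_k=c$. Let $W_k=\|z_k\|^2+m_k$, and let $N_k$ count the records before iteration $k$.

**Lemma 3.** *Let $s,p\in(0,1)$ and $b\ge1$ satisfy $\frac b{1-p}-1<2\theta s$. Put $\Phi_k=W_k^sm_k^{-p}b^{N_k}$. There is $\delta>0$ such that, whenever $W_k\le\delta$,*
$$\mathbb E_k\Phi_{k+1}\le\Phi_k+Cm_k^{1+s-p}b^{N_k}.$$

*Proof.* Fix $\lambda'<\lambda$. Near $x^*$ we have $\langle\nabla f(x),z\rangle\ge\lambda'\|z\|^2$, so $\tilde W=\|\tilde z\|^2+m$ satisfies $\mathbb E\tilde W\le(1-2\lambda'\alpha)W+Cm^2$. By concavity and $W\ge m$,
$$\mathbb E\tilde W^s\le(1-2s\lambda'm/c)W^s+Cm^{1+s}.$$
Since $\sqrt m\|z\|\le W$, we also have $W'\le(1+C\sqrt m)W$ and $\tilde W\ge(1-C\sqrt m)W$. By (6), the record term is at most
$$\Phi\, m\Big(\kappa(x)\Big(\frac b{1-p}-1\Big)+o(1)\Big).$$
Because $2s\lambda/c=2\theta s\kappa$, the contraction absorbs this term when $\lambda'$ is close to $\lambda$ and $\delta$ is small. ∎

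Let $\sigma_n$ be the first $k\ge n$ with $W_k>\delta$. By Thm. 3, $\mathbb P(\sigma_n=\infty)\to1$, so it suffices to argue on $\{\sigma_n=\infty\}$ for each fixed $n$. Constants may depend on $n$. Note that $\mathbb E\Phi_n<\infty$ by (5).

### D.1 Proof of Theorem 4(i) and (ii)

For $0<\beta<2\theta$, Lemma 3 applies with $b=1$, $p=\beta s$ and $s$ small.

(i) Take $\beta<\min\{1,2\theta\}$. Since $m_k=k^{-1+o(1)}$ and $p<s$, the errors $m_k^{1+s-p}$ are summable. By Robbins–Siegmund, $\Phi_k$ is bounded on $\{\sigma_n=\infty\}$. Thus $W_k=\mathcal O(m_k^\beta)$. Finally, $f(x)-f^*\le C\|z\|^2$.

(ii) Take $1<\beta<2\theta$, so that $1+s-p\in(0,1)$. By (3), $\mathbb E[m_k;\,k<\sigma_n]\le C/k$. Summing Lemma 3 and using Jensen's inequality gives $\mathbb E\Phi_{k\wedge\sigma_n}\le Ck^{p-s}$. Both factors in
$$(kW_k)^s=(k^{s-p}\Phi_k)\,(km_k)^p$$
are therefore bounded in probability. ∎

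### D.2 Proof of Theorem 5

Define the normalized errors before and after a record, and the drop at that record:
$$Z_j=\frac{z_{T_j}}{\sqrt{\alpha_{T_j}}},\qquad Y_j=\frac{z_{T_j+1}}{\sqrt{\alpha_{T_j+1}}},\qquad R_j=\frac{m_{T_j+1}}{m_{T_j}}.$$
Then $\alpha_{T_j}=\gamma_{T_j-1}$, and $\|Y_j-Z_j/\sqrt{R_j}\|\le G\sqrt{\alpha_{T_j+1}}\to0$. Put $s_v^2=v^\top\Sigma v/(2\lambda_v)$.

**Step 1: tightness.** Since $\theta>1/2$, Lemma 3 applies with $p=s$ small and some $b>1$. An iteration $k\in[n,\sigma_n)$ is a record with conditional probability at least $\kappa_-m_k$, and only one record has $N_k=i$. Hence
$$\mathbb E\sum_{n\le k<\sigma_n}m_k\mathbf 1\{N_k=i\}\le1/\kappa_-.\tag{9}$$
For $j>n$ we have $T_j\ge n$. Optional stopping and (9) give $\mathbb E\Phi_{T_j\wedge\sigma_n}\le Cb^j$. As $\Phi_{T_j}=(W_{T_j}/m_{T_j})^sb^{j-1}$, the sequence $Z_j$ is tight. By (9) and $F(x,t)\le\bar\kappa t$, we also have $\mathbb P(R_j\le u,\ \sigma_n=\infty)\le Cu$. So $Y_j$ is tight.

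**Step 2: from one record to the next.** Start the algorithm at $(x,m)$, where $m\to0$ and $(x-x^*)/\sqrt\alpha\to y$. Let $\tau$ be the first record. The normalized conditioned chain $y_i=(\hat x^i-x^*)/\sqrt\alpha$ has mean increment
$$-\sqrt\alpha\,\big(\nabla f(x^*+\sqrt\alpha\,y_i)+\mathcal O(m)\big)=-\alpha Hy_i+o(\alpha)$$
and covariance $\alpha\Sigma+o(\alpha)$, locally uniformly. So it converges to the Ornstein–Uhlenbeck process $O$ of Appendix A.

For bounded continuous $h$ and $u\in(0,1)$, we have the exact formula
$$\mathbb E\big[h(z_\tau/\sqrt\alpha);\ r_\tau\le um\big]=\sum_{i\ge0}\mathbb E\Big[h(y_i)F(\hat x^i,um)\prod_{l<i}\big(1-F(\hat x^l,m-)\big)\Big].$$
For fixed $T$, $\max_{i\le T/\alpha}\|\hat x^i-x^*\|\to0$ in probability. By bounded convergence, the terms with $i\le T/\alpha$ sum in the limit to
$$u\int_0^Tc\kappa e^{-c\kappa t}\,\mathbb Eh(O_t)\,dt .$$
The same computation gives $\mathbb P(\alpha\tau>T)\to e^{-c\kappa T}$, which controls the remaining terms.

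The coordinate $\langle v,O_t\rangle$ is Gaussian with mean $e^{-\lambda_vt}\langle v,y\rangle$ and variance $s_v^2(1-e^{-2\lambda_vt})$. If $t$ is exponential with rate $c\kappa$, then $D=e^{-2\lambda_vt}\sim\mathrm{Beta}(\nu,1)$. Therefore
$$\Big(\frac{\langle v,z_\tau\rangle}{\sqrt\alpha},\ \frac{r_\tau}m\Big)\Longrightarrow\Big(\sqrt D\,\langle v,y\rangle+s_v\sqrt{1-D}\,\mathcal N,\ U\Big),\tag{10}$$
where $U$ is uniform and $D,\mathcal N,U$ are independent. This holds along every convergent sequence of starting points, so it is locally uniform in $y$.

**Step 3: a fixed point.** Let $\mathcal T$ map the law of $X$ to that of $(\sqrt D\,X+\sqrt{1-D}\,\mathcal N)/\sqrt U$, with all variables independent. Let $\mu_*$ be the law of $\mathcal N'/\sqrt{BU'}$, where $\mathcal N',U'$ are independent copies of $\mathcal N,U$.

For $X\sim\mu_*$, the variable $\sqrt DX+\sqrt{1-D}\,\mathcal N$ is a centered Gaussian mixture with variance $1+D\big(\frac1{BU'}-1\big)$. Write $\Gamma_t$ for independent gamma variables of shape $t$. The standard product rules give $BU'\sim\mathrm{Beta}(1-\nu,1+\nu)$ and $D\,\Gamma_{1+\nu}\overset d=\Gamma_\nu$. Consequently
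$$1+D\Big(\frac1{BU'}-1\Big)\overset d=1+\frac{D\,\Gamma_{1+\nu}}{\Gamma_{1-\nu}}\overset d=1+\frac{\Gamma_\nu}{\Gamma_{1-\nu}}\overset d=\frac1B.\tag{11}$$
In particular, $\mathcal T\mu_*=\mu_*$.

**Step 4: identification.** Let $\mathcal L$ be the set of subsequential limit laws of $\langle v,Y_j\rangle/s_v$. By Step 1 it is non-empty and tight. Given a convergent subsequence, pass to a further one along which $Y_{j-1}$ converges in law. The strong Markov property and (10) then show that $\mathcal L\subset\mathcal T\mathcal L$. Hence $\mathcal L\subset\mathcal T^i\mathcal L$ for every $i$.

If two inputs are driven by the same variables $(D_l,\mathcal N_l,U_l)$, their difference after $i$ steps is multiplied by $\prod_{l\le i}\sqrt{D_l/U_l}$. This product tends to zero a.s., because $\mathbb E\log(D/U)=1-1/\nu<0$. So $\mathcal T^i\mu\Rightarrow\mu_*$ uniformly over $\mu\in\mathcal L$, and $\mathcal L=\{\mu_*\}$. One more application of (10), together with (11), gives $\langle v,Z_j\rangle\Rightarrow s_v\mathcal N/\sqrt B$. ∎

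## E Upper bounds in expectation

We prove Thm. 7 and the upper bound in Thm. 6 together. In both, $\gamma_k=\varphi(m_{k+1})$ with $\varphi$ increasing on $(0,m_0]$, and $\alpha=\varphi(m)=m^{1+o(1)}$.

Fix $p\in(0,1)$, with $p/(1-p)<2\theta$ in the case of DecSPS. There is $c'>0$ such that
$$\frac{\kappa p}{1-p}<\frac{2\lambda}{c'}\qquad\text{and}\qquad\varphi(m)\ge\frac m{c'}\ \text{ for small }m.$$
For DecSPS take $c'=c$. For RecSPS any small $c'$ works. We show that $\mathbb Ef(x^k)-f^*=\mathcal O(k^{-p})$.

### E.1 The initial phase

**Lemma 4.** *For all $\Lambda>0$ and $\bar m\in(0,m_0)$, we have $\mathbb E[e^{\Lambda\|z_k\|};\ m_k>\bar m]\le Ce^{-\eta k}$.*

*Proof.* Consider a step from a state with $m>\bar m$, and write $\rho=\|z\|$ and $\rho'=\|z'\|$.

For $\rho\ge1$, put $Y=\langle g,z\rangle/\rho\in[-G,G]$. Then $\rho'\le\rho-\gamma Y+C/\rho$. By convexity and uniqueness of $x^*$, $\mathbb EY$ is bounded below by a positive constant. Also $\langle g,z\rangle\ge f_\xi(x)-f_\xi(x^*)\ge-f_\xi(x^*)$, so $\mathbb EY_-\le f^*/\rho$.

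On $\{m'>\bar m\}$ we have $\varphi(\bar m)\le\gamma\le\varphi(m_0)$. Bounding the exponential by its chords gives
$$\mathbf 1\{m'>\bar m\}\,e^{-\Lambda\gamma Y}\le1-\eta Y_++CY_- .$$
Hence there are $R,\eta_1>0$ such that $\mathbb E[e^{\Lambda\rho'};\,m'>\bar m]\le(1-\eta_1)e^{\Lambda\rho}$ for $\rho\ge R$.

For $\rho\le R$, the variable $\rho'$ is bounded and $\mathbb P(m'\le\bar m)\ge\kappa_-\bar m$. Thus, for a large constant $A$ and some $\eta_2>0$, both cases give
$$\mathbb E[e^{\Lambda\rho'}+A;\ m'>\bar m]\le(1-\eta_2)(e^{\Lambda\rho}+A).$$
Iterating this inequality proves the lemma. ∎

### E.2 A global supermartingale

Let $V(x)=\cosh(\Lambda\rho)-1$, where $\rho=\|x-x^*\|$. This function is smooth, with $\|\nabla V\|=\Lambda\sqrt{V(V+2)}$ and $\|\nabla^2V\|\le\Lambda^2(V+1)$. For $x\ne x^*$,
$$\frac{\langle\nabla V,\nabla f\rangle}V=\Lambda\coth(\Lambda\rho/2)\,\frac{\langle\nabla f,z\rangle}\rho .$$
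Take $\lambda'<\lambda$ and a small $\delta$. For $\rho\le\delta$ this ratio is at least $2\lambda'$, whatever $\Lambda$ is. For $\rho>\delta$ it is at least $\Lambda\lambda'\delta$, because radial derivatives of a convex function increase.

Put $\tilde\kappa(x)=\kappa(x)$ for $\rho\le\delta$, and $\tilde\kappa(x)=\bar\kappa$ otherwise. Choosing $\lambda'$ close to $\lambda$, then $\delta$ small, then $\Lambda$ large, we obtain
$$\frac1{c'}\langle\nabla V,\nabla f\rangle\ge\Big(\frac{\tilde\kappa(x)p}{1-p}+\eta\Big)V\qquad\text{on }\mathbb R^d.\tag{12}$$

Fix $\beta\in(p,1)$. For a constant $A$ to be chosen, define
$$X=V(x)+m^\beta,\qquad w_k(m)=(k+A/m)^p,\qquad\Phi_k=\big(V(x^k)+m_k^\beta\big)w_k(m_k).$$
The following estimates are uniform in $x$, $k$ and $A$. Since $\alpha^2=o(m^{1+\beta})$, Taylor's formula gives
$$\mathbb EV(\tilde x)\le V-\frac m{c'}\langle\nabla V,\nabla f\rangle+o(m)X .$$
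Both $V(x')$ and $V(\tilde x)$ differ from $V$ by at most $C\alpha(V+\sqrt V)+C\alpha^2$. This is $o(1)X$, because $\sqrt V\le m^{-\beta/2}X$.

For $r<m$ we have $w_k(r)\le(m/r)^pw_k(m)$. The record term for $Xw_k$, divided by $w_k(m)$, is therefore at most
$$\mathbb E\Big[V\big((m/r)^p-1\big)+m^\beta\big((r/m)^{\beta-p}-1\big)+o(1)X(m/r)^p;\ r<m\Big].$$
By (5) and (6), this is at most
$$m\Big(\frac{\tilde\kappa(x)p}{1-p}V-\eta\, m^\beta\mathbf 1\{\rho\le\delta\}+o(1)X\Big).$$
For $\rho>\delta$ we have $m^\beta=o(1)V$. Combining these bounds with (4) and (12), we find $\eta_3>0$ and $\bar m\in(0,m_0)$ such that
$$\mathbb E[X'w_k(m')]\le(1-\eta_3m)Xw_k(m)\qquad\text{for }m\le\bar m,$$
where $X'=V(x')+(m')^\beta$. Finally, $w_{k+1}(m')\le(1+m/A)w_k(m')$. With $A=1/\eta_3$, we conclude that $\mathbb E_k\Phi_{k+1}\le\Phi_k$ whenever $m_k\le\bar m$.

### E.3 Conclusion

Let $\tau$ be the first $k$ with $m_k\le\bar m$. By (5), $\mathbb E_k[r_k^{-p};\,r_k\le\bar m]\le C$. Since the steps are bounded, Lemma 4 gives
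$$\mathbb E\Phi_\tau\le C\sum_{k\ge0}(k+1)^p\,\mathbb E[e^{\Lambda\|z_k\|};\ \tau>k]<\infty .$$
Hence $k^p\,\mathbb E[V(x^k);\,\tau\le k]\le\mathbb E\Phi_\tau$. By Lemma 4, $\mathbb E[V(x^k);\,\tau>k]$ is exponentially small. As $f-f^*\le CV$, the proof is complete. ∎

## F Lower bounds

Here $c_k=c$. We track the slowest eigendirections with an indefinite quadratic form. Let $\Pi$ be the orthogonal projection onto the $\lambda$-eigenspace of $H$. Let $M=\Pi-\varepsilon(I-\Pi)$, with $\varepsilon>0$ so small that $\operatorname{tr}(M\Sigma)>0$. Put
$$Q(z)=z^\top Mz-\|z\|^4/\delta^2 .$$
Then $Q(z)>0$ implies $\|z\|<\delta$, and $Q(z)_+\le C(f(x)-f^*)$.

**Lemma 5.** *Let $\lambda'\in(\lambda,2\lambda)$ be smaller than every eigenvalue of $H$ other than $\lambda$. For all small $\delta$, the following hold.*

*(a) If $\|z\|\le\delta$, then $\langle\nabla Q(z),\nabla f(x)\rangle\le2\lambda'Q(z)-\eta\|z\|^2$.*

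*(b) For all $\beta,\bar m>0$, there is $k_0$ with $\mathbb P\big(Q(z_{k_0})>m_{k_0}^\beta,\ m_{k_0}\le\bar m\big)>0$.*

*Proof.* (a) The matrix $M(H-\lambda'I)$ is negative definite, and $\nabla f(x)=Hz+o(\|z\|)$. This handles the quadratic part of $Q$. For the quartic part, use $4\langle z,\nabla f(x)\rangle\ge2\lambda'\|z\|^2$ near $x^*$.

(b) It suffices to find $k$ with $\mathbb P(Q(z_k)>0)>0$. Indeed, for every $t>0$ the event $r_k\le t$ has positive conditional probability, and on it $m_{k+1}\le t$ and $\|z_{k+1}-z_k\|\le Gt/c$.

Suppose instead that $Q(z_k)\le0$ for all $k$ a.s. By Thm. 3 and the Markov property, there are states $(x,m)$ arbitrarily close to $(x^*,0)$ from which $Q$ a.s. stays non-positive. The same holds for the conditioned chain started there, because its law on each finite horizon is absolutely continuous with respect to that of the algorithm.

Fix a small $\delta_1\le\delta$. For $\|z\|\le\delta_1$ and small $m$, part (a), the inequality $Q(z)\le0$ and Taylor's formula show that one step of the conditioned chain satisfies
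$$\mathbb EQ(z')\ge Q(z)-C\alpha m\|z\|+\tfrac12\alpha^2\operatorname{tr}(M\Sigma)\ge Q(z)+\tfrac14\alpha^2\operatorname{tr}(M\Sigma).$$
Since $Q$ remains non-positive, the exit time from this ball has finite mean.

In the same ball, $\mathbb E\|z'\|^2\le\|z\|^2+C\alpha^2$. So for a constant $C'$ independent of the starting state, $\|z\|^2-C'Q(z)$ is a non-negative supermartingale up to the exit time. The probability of exit is at most $(\|z\|^2-C'Q(z))/\delta_1^2$, evaluated at the start. This is less than one for a start close to $x^*$, a contradiction. ∎

### F.1 Proof of the lower bound in Theorem 6

Fix $p<1$ with $p/(1-p)>2\theta$, and fix $\beta\in(p,1)$. Choose $\lambda'$ close to $\lambda$, $J$ large and $\delta$ small, so that
$$\kappa(x)\int_0^1\big(\min\{1/u,J\}^p-1\big)\,du\ge\frac{2\lambda'}c+\eta\qquad\text{for }\|z\|\le\delta.\tag{13}$$
Put $C_0=J(1+2\lambda'/c)$. For a horizon $K\ge2C_0$, let $w(m)=\max\{m,1/K\}^{-p}$. For $r<m$ we have $1\le w(r)/w(m)\le(m/r)^p$.

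Consider a state with $Q=Q(z)\ge e^{-2C_0}m^\beta$. One step changes $Q$ by $\mathcal O(m)=o(1)Q$, and the second-order Taylor term is $\mathcal O(m^2)=o(m)Q$. By (4), (5) and Lemma 5(a), uniformly in $K$,
$$\frac{\mathbb E[Q(z')w(m')]}{Q\,w(m)}\ge1-\frac{2\lambda'm}c+\mathbb E\Big[\frac{w(r)}{w(m)}-1;\ r<m\Big]-o(m).$$
Take $m\le\bar m$, for a small $\bar m\le1$ independent of $K$. If $m\ge J/K$, then $w(r)/w(m)\ge\min\{m/r,J\}^p$, and the right-hand side is at least $1$ by (6) and (13). If $m<J/K$, it is at least $1-C_0/K$.

For $k\le K$, define
$$\Phi_k=\Big((1-C_0/K)^{-k}Q(z_k)-m_k^\beta\Big)_+w(m_k).$$
Since $(1-C_0/K)^{-k}\le e^{2C_0}$, the preceding estimate applies whenever $\Phi_k>0$ and $m_k\le\bar m$. Also $m_k^\beta w(m_k)$ is non-increasing in $k$, because $\beta>p$. Hence $\mathbb E_k\Phi_{k+1}\ge\Phi_k$ whenever $m_k\le\bar m$, the case $\Phi_k=0$ being trivial.

With $k_0$ from Lemma 5(b), we conclude that for large $K$,
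$$CK^p\big(\mathbb Ef(x^K)-f^*\big)\ge\mathbb E\Phi_K\ge\mathbb E\big[(Q(z_{k_0})-m_{k_0}^\beta)_+;\ m_{k_0}\le\bar m\big]>0 .$$
The right-hand side does not depend on $K$. Letting $p\downarrow2\theta/(1+2\theta)$ and combining with Appendix E proves Thm. 6. ∎

### F.2 Proof of Theorem 4(iii)

Fix $\beta\in(2\theta,1)$. Choose $\lambda'$ close to $\lambda$, and $s,\delta>0$ small, so that
$$\frac{\beta\kappa(x)}{1+\beta s}\ge\frac{2\lambda'}c+\eta\qquad\text{for }\|z\|\le\delta .$$
Consider a state with $Q=Q(z)>m^\beta$. One step changes $Q$ by $\mathcal O(m\|z\|+m^2)=o(1)Q$, so $Q$ stays positive for small $m$. Taylor's formula and Lemma 5(a) give
$$\mathbb E\Big(\frac Q{Q(\tilde z)}\Big)^s\le1+2s\lambda'\alpha-\frac{s\eta\alpha\|z\|^2}Q+\frac{Cm^2}Q+\frac{C(m\|z\|+m^2)^2}{Q^2}\le1+2s\lambda'\alpha+o(m).$$
In the last step, the negative term absorbs $Cm^2\|z\|^2/Q^2$, because $m/Q\le m^{1-\beta}\to0$.

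Let $\Phi=(m^\beta/Q)^s$. By (6), its record term is
$$-\Phi\, m\Big(\frac{\kappa(x)\beta s}{1+\beta s}+o(1)\Big).$$
So once $m$ is small, $\Phi$ is a supermartingale until it first reaches $[1,\infty)$.

By Lemma 5(b), with positive probability the algorithm visits a state with $m$ small and $Q>m^\beta$, where $\Phi<1$. By the maximal inequality, $\Phi$ then stays below $1$ forever with positive probability. On that event, for all large $k$,
$$f(x^k)-f^*\ge Q(z_k)/C\ge m_k^\beta/C=k^{-\beta+o(1)} .$$
Since $\beta$ can be taken arbitrarily close to $2\theta$, the claim follows. ∎
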